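# A Short Proof of the Incentive Guarantee for the Adaptive Recommendation Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system can learn about a product only if self-interested users agree to try it. Dai, Xu, Qi, and Jordan proposed an adaptive recommendation policy (ARP) for users with a known opportunity cost, and their main theorem asserts that users gain by following it. We give a short proof of this guarantee from one comparison with the known arm and one application of Hoeffding's inequality. The statement needs a qualification: a two-arm example shows that it is false when conditioned on sufficiently rare events. With the original policy, parameters, and agent valuation, we prove it conditional on every event of probability at least $(T\theta)^{-62}$, where $T$ is the horizon and $\theta\ge16$ is a parameter of ARP. This covers the inequalities established by the original argument. A rarely used fallback to the known arm removes the exception.

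## 1 Introduction

An online platform (the *designer*) would like its users (*agents*) to try unfamiliar products (*arms*). Each agent accepts a recommendation only if its expected reward covers her opportunity cost. The policy ARP of Dai et al. [4] starts from one arm that is known to cover this cost. It samples the other arms by mixing them with the best arm seen so far, and then runs an elimination race. Theorem 3.1 of [4] asserts that ARP respects the agents' incentives throughout, and the regret analysis of ARP relies on it.

The original proof treats sampling and elimination separately. It uses three auxiliary events, a union bound over all sample sizes, and a case analysis that offsets losses on slightly bad arms against gains on good ones.

We replace this with one observation. *Apart from the draws of an arm that is still being sampled, ARP recommends only arms whose first $k$ rewards average nearly as high as those of the known arm.* During sampling, this holds because ARP exploits an empirical maximizer. Afterwards, it holds because the arm has passed the first elimination test. Later tests only remove arms, so they need no analysis.

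### 1.1 Related Work

*Incentivized Exploration.* Hiding exploration among good recommendations goes back to Kremer et al. [8] and Che and Hörner [3]. Mansour et al. [9] combined it with elimination, and their detail-free algorithm and its analysis are the closest precursors of [4]. Their agents compare the recommendation with every other arm. The agents in [4] compare it with a fixed cost that a known arm exceeds, which permits our shortcut. We know of no proof of the ARP guarantee other than that in [4].

*Beliefs and Information.* Immorlica et al. [7] study agents who act on empirical averages, and Chakarov et al. [2] study agents with outside information. Ramalingam et al. [10] derive approximate incentive compatibility from regret bounds. As here, their guarantee requires a conditioning event that is not too rare.

*Elimination and Default Arms.* Bounding the loss of an empirical maximizer by two estimation errors is a standard device; see Even-Dar et al. [5]. Our fallback borrows the default arm of conservative bandits [11], and the requirement of fiduciary bandits [1] that a recommendation be acceptable given all that the designer knows.

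### 1.2 Our Contributions

- *A Single Argument.* Theorem 3.1 treats all steps of ARP together and allows arbitrary conditioning information. Its only external ingredient is Hoeffding's inequality.
- *A Necessary Qualification.* We do not prove the statement of [4] for every arm and message without exception, because Proposition 4.1 shows that it is false in that form.
- *An Exact Guarantee.* Corollary 3.2 removes the exception for a policy that agrees with ARP with overwhelming probability.

Section 2 sets out the model, Section 3 states the guarantee, and Section 4 gives the counterexample. Section 5 closes with a discussion, and Appendix A contains the proofs.

## 2 Model

### 2.1 Interaction Protocol

There are $T$ rounds and a set $\mathcal A=\{1,\dots,m\}$ of $m\ge2$ arms. Arm $j$ has a reward distribution on $[0,1]$ with mean $\mu_j$. The distributions are drawn from an arbitrary, possibly correlated, prior. Given the distributions, all rewards are independent. We draw each arm's sequence of rewards in advance and write $\hat\mu_j^q$ for the average of the first $q$ rewards of arm $j$.

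In round $t$, the designer sends a message $\mathcal E_t$ about the past and recommends an arm $I_t$. The agent either pulls it and receives its next reward $X_{I_t,t}$, or declines. All agents have the same opportunity cost $c_*\in(0,1)$. As in [4], $\mu_1$ is a known constant and $\mu_1>c_*$.

### 2.2 Agent's Incentive

The incentive constraint is written in [4] as
$$
\mathbb E[X_{I_t,t}\mid I_t=i,\mathcal E_t]\ge c_*. \tag{1}
$$
Its meaning during sampling is specified in [4, Appendix A.1]. A recommendation is a lottery. With probability $p_t$ it is the new arm being sampled, and otherwise it is an arm $J_t$ that the designer already trusts. The agent weights the two cases by $p_t$ and $1-p_t$. She values the new arm at the disclosed average $\widehat M_t$ of past rewards. Her expected gain given information $\mathcal F$, which may be an event or a $\sigma$-field, is therefore
$$
G_t(\mathcal F)=p_t(\widehat M_t-c_*)+(1-p_t)\bigl(\mathbb E[\mu_{J_t}\mid\mathcal F]-c_*\bigr). \tag{2}
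$$
The constraint is $G_t\ge0$. Once sampling has ended, $p_t=0$ and $J_t=I_t$, so $G_t(I_t,\mathcal E_t)\ge0$ is exactly (1).

The valuation of the new arm at $\widehat M_t$ is a behavioral assumption of [4], which we keep. Section 4 shows that the guarantee fails without it.

## 3 Incentives Under Known Opportunity Costs

### 3.1 Adaptive Recommendation Policy

Choose $\tau\in(0,1-c_*)$ such that $\pi=\min_{i\in\mathcal A}\mathbb P(\mu_i-c_*\ge\tau)$ is positive. The parameters of ARP satisfy
$$
0<\lambda\le\tfrac34(\mu_1-c_*),\qquad
\theta=\frac{4m^2}{\tau\pi},\qquad
k\ge\max\Bigl\{\frac{9}{2\lambda^2}\ln\frac{20m}{\lambda},\ \theta^2\ln(T\theta)\Bigr\}. \tag{3}
$$
Let $r_q=\sqrt{\ln(T\theta)/(2q)}$, and note that $r_k\le1/\theta$.

**Algorithm 1 (ARP [4]).**

1. *Sampling.* In stage 1, collect $k$ rewards of arm 1, with $p_t=0$ and $J_t=1$. Stage $i=2,\dots,m$ lasts until $k$ rewards of arm $i$ have been collected. In this stage, $J_t=a_i^*\in\arg\max_{j<i}\hat\mu_j^k$, and $\widehat M_t$ is the average reward over the earlier stages. Recommend arm $i$ with probability
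$$
p_t=\frac{\lambda}{2\max\{c_*-\widehat M_t,0\}+\lambda}, \tag{4}
$$
and recommend $J_t$ otherwise. If the fairness rule of [4] exempts the agent from exploration, use $p_t=0$.
2. *Exploration.* Start with $\mathcal B=\mathcal A$. For $q=k,k+1,\dots$, while $|\mathcal B|>1$, keep only those $j\in\mathcal B$ with
$$
\hat\mu_j^q+r_q\ge\max\Bigl\{\max_{l\in\mathcal B}\hat\mu_l^q,\ c_*\Bigr\},
$$
and then sample each remaining arm once, in increasing order.
3. *Exploitation.* Recommend the last remaining arm.

During sampling, the message discloses the exploration rate and the rewards of earlier stages. Afterwards, it discloses the first $k$ rewards of each arm. The case of an empty $\mathcal B$ is left unspecified in [4]; we then recommend arm 1.

### 3.2 Incentive Guarantee

Call a random arm $J$ *trusted* if it always equals arm 1, one of the arms $a_i^*$, or a survivor of the first elimination test ($q=k$). Every $J_t$ is trusted.

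**Theorem 3.1.** *Let the parameters satisfy (3), and put $\delta=(T\theta)^{-62}$. Every trusted arm $J$ satisfies*
$$
\mathbb E[\mu_J\mid A]\ge c_*+\lambda/2\qquad\text{for every event $A$ with }\mathbb P(A)\ge\delta. \tag{5}
$$
*Consequently, in every round $t$ of ARP:*

*(a) $G_t(A)\ge0$ for every event $A$ with $\mathbb P(A)\ge\delta$, whatever the value of $\widehat M_t$;*

*(b) for every $\sigma$-field $\mathcal F$, we have $G_t(\mathcal F)\ge0$ outside an event of probability less than $\delta$.*

Part (b) with $\mathcal F=\sigma(I_t,\mathcal E_t)$ shows that, with probability at least $1-T\delta$, all $T$ agents are willing to follow ARP given the recommendation and message they receive.

The theorem covers both inequalities in the original proof. For sampling, that proof uses unconditional probabilities to bound the gain of $a_i^*$ below by $\lambda/2$. This is (5) with $A$ the whole sample space.

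For the later steps, that proof derives $\mathbb E[(X_{I_t,t}-c_*)\mathbf 1\{I_t=i\}]\ge0$. It does so by counting as part of $\{I_t=i\}$ the event that all estimates are accurate and $\mu_i\ge c_*+\tau$, whose probability it bounds below by $3\pi/4$. This inclusion can fail (Section 4). Where the step is valid, $\mathbb P(I_t=i)\ge3\pi/4\ge\delta$, and part (a) gives the same conclusion.

### 3.3 Extensions

A designer who knows the prior can remove the exceptional event. Let $\mathcal D_t$ denote all her information just before the lottery in round $t$. *Guarded ARP* follows ARP until the first round in which $\mathbb E[\mu_{J_t}\mid\mathcal D_t]<c_*+\lambda/2$. From that round on, it sets $p_t=0$ and $J_t=1$.

**Corollary 3.2.** *Guarded ARP satisfies $G_t(I_t,\mathcal E_t)\ge0$ almost surely in every round. It agrees with ARP in all rounds with probability at least $1-T\delta$.*

The proof of Theorem 3.1 uses $\tau\le\mu_1-c_*$, which holds because $\mu_1$ is known and $\pi>0$. One could instead read the definition of $\pi$ as omitting arm 1, or as placing a prior on $\mu_1$. The same comparison gives both inequalities of the original proof under these readings too.

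**Proposition 3.3.** *Suppose that (3) holds almost surely under either of these readings. Then $\mathbb E[\mu_{a_i^*}]\ge c_*+\lambda/2$ for all $i\ge2$. Moreover, $\mathbb E[(\mu_{I_t}-c_*)\mathbf 1_A]\ge0$ whenever $I_t$ is a survivor of the first test on $A$ and $\mathbb P(A\cap\{\max_j\mu_j\ge c_*+\tau\})\ge\pi/8$.*

## 4 Example on Rare Recommendations

Take $m=2$ and $c_*=1/2$, and let arm 1 always pay 1. With prior probability $1/4$, arm 2 always pays $3/4$. Otherwise, its rewards are Bernoulli with mean $1/4$. Set $\lambda=3/8$ and $\tau=1/4$, so that $\pi=1/4$ and $\theta=256$. Let $k$ be the least integer allowed by (3), and take $T$ large enough that $T\ge2k+2$. No agent is exempt from exploration.

**Proposition 4.1.** *In this instance:*

*(a) if (1) is read as a Bayesian conditional expectation, ARP violates it in round $k+1$;*

*(b) if agents use the valuation (2), then in round $t=2k+2$ we have $\mathbb P(I_t=2)>0$ and $\mathbb E[X_{I_t,t}\mid I_t=2,\mathcal E_t]=1/4<c_*$.*

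Thus neither the valuation (2) nor the exclusion of rare events can be dropped from Theorem 3.1. Part (b) also locates the gap in the original argument: an arm that exceeds the cost by $\tau$ can still be eliminated by a better arm.

## 5 Discussion

The incentive guarantee for ARP depends only on the first $k$ rewards of each arm. Our proof therefore remains valid if the elimination race is replaced by any rule that chooses among the survivors of the first test. The exponent 62 reflects the large sample size in (3), and we have not optimized it. We have not examined here the fairness, regret, or private-cost results of [4].

## A Technical Proofs

### A.1 Proof of Theorem 3.1

*The estimation error.* Let $e_j=\hat\mu_j^k-\mu_j$ and $W=\max_{j,l}(e_j-e_l)$. Hoeffding's inequality [6] states that a sum of independent centered variables with ranges of lengths $b_s$ exceeds $x>0$ with probability at most $\exp(-2x^2/\sum_s b_s^2)$. Given the reward distributions, $e_j-e_l$ for $j\ne l$ is such a sum, with $2k$ terms and $b_s=1/k$. Hence
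$$
\mathbb P(W>x)\le m^2e^{-kx^2}. \tag{6}
$$
Since $k\ge\theta^2\ln(T\theta)$ and $m^2\le\theta$, this gives $\mathbb P(W>8/\theta)\le m^2(T\theta)^{-64}\le\delta/\theta$.

*The comparison with arm 1.* Since $\mu_1$ is constant and $\pi>0$, we have $\mu_1-c_*\ge\tau\ge16/\theta$. Together with $\lambda/2\le\frac38(\mu_1-c_*)$, this yields
$$
\mu_1\ge c_*+\lambda/2+10/\theta .
$$
Arm 1 competes both in the choice of $a_i^*$ and in the first elimination test. So a trusted arm $J$ has $\hat\mu_J^k\ge\hat\mu_1^k-r_k$, and hence $\mu_J\ge\mu_1-1/\theta-W$. It follows that
$$
\mu_J\ge c_*+\lambda/2+1/\theta-\mathbf 1\{W>8/\theta\},
$$
because the right side is at most $\mu_1-1\le0$ when the indicator equals one. If $\mathbb P(A)\ge\delta$, then $\mathbb P(W>8/\theta\mid A)\le1/\theta$. Taking expectations given $A$ proves (5).

*The agent's gain.* Both the rate (4) and the rate $0$ satisfy $p_t(c_*-\widehat M_t)\le(1-p_t)\lambda/2$. Therefore
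$$
G_t(\mathcal F)\ge(1-p_t)\bigl(\mathbb E[\mu_{J_t}\mid\mathcal F]-c_*-\lambda/2\bigr), \tag{7}
$$
and (a) follows from (5). For (b), let $A=\{\mathbb E[\mu_{J_t}\mid\mathcal F]<c_*+\lambda/2\}$, which belongs to $\mathcal F$. If $\mathbb P(A)\ge\delta$, averaging over $A$ contradicts (5). Thus $\mathbb P(A)<\delta$, and (7) gives $G_t(\mathcal F)\ge0$ outside $A$. ∎

### A.2 Proof of Corollary 3.2

Run both policies with the same rewards and coins. They have the same history and posterior until the guard acts. The last step of Section A.1, with $\mathcal F=\mathcal D_t$, and a union bound over $t$ show that the guard acts with probability at most $T\delta$.

Guarded ARP always has $\mathbb E[\mu_{J_t}\mid\mathcal D_t]\ge c_*+\lambda/2$, by the test before the guard acts and by the bound on $\mu_1$ afterwards. The pair $(I_t,\mathcal E_t)$ is determined by $\mathcal D_t$ and a fresh independent coin. By the tower property, the same bound holds given $(I_t,\mathcal E_t)$. Now apply (7). ∎

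### A.3 Proof of Proposition 3.3

The bound (6) still holds. Using $W\le2$ and the first lower bound on $k$ in (3),
$$
\mathbb EW\le\frac{2\lambda}3+2m^2e^{-4k\lambda^2/9}\le\frac{2\lambda}3+\frac{\lambda^2}{200}\le\frac{5\lambda}6 .
$$
Since $\mu_{a_i^*}\ge\mu_1-W$ and $\mu_1\ge c_*+4\lambda/3$, the first claim follows.

Next, $\mathbb E e_j^2\le1/(4k)$ and $k\ge\theta^2$ give $\mathbb EW\le\sum_j\mathbb E|e_j|\le m/(2\theta)$. The first test compares all arms, so each survivor has mean at least $\max_j\mu_j-1/\theta-W$. As $\max_j\mu_j\ge c_*$ always holds,
$$
\mathbb E[(\mu_{I_t}-c_*)\mathbf 1_A]\ge\frac{\tau\pi}8-\frac1\theta-\frac m{2\theta}\ge\frac{\tau\pi}8-\frac{\tau\pi}{4m}\ge0. \qquad ∎
$$

### A.4 Proof of Proposition 4.1

In stage 2, $\widehat M_t=1$ and hence $p_t=1$. Agent $k+1$ receives arm 2 and a deterministic message. Her Bayesian expected reward is thus $\mathbb E\mu_2=3/8<c_*$, which proves (a).

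Under (2), the first $2k$ agents all follow, so sampling ends in round $2k$. Arm 1 passes the first test and is pulled in round $2k+1$. Hence $I_{2k+2}=2$ exactly when $\hat\mu_2^k\ge1-r_k$, where $r_k\le1/256$. This is impossible if arm 2 always pays $3/4$, and it has probability at least $4^{-k}$ if arm 2 is Bernoulli. So $\{I_{2k+2}=2\}$ has positive probability, and $\mu_2=1/4$ throughout this event. This proves (b). ∎
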